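# Lower bounds for accelerated lagged diffusivity iterations for steady state reaction diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite difference reaction diffusion problems on a square, a lagged diffusivity step multiplies the error by at most a number $q$ formed from four constants of the problem. We show that, in the worst case over problems with given $q$, no affine mixing of exact lagged steps with bounded weights improves on the factor $\min(q,1)$. If the contrast of the diffusivity is also bounded, and the coefficients are $C^1$ in the unknown, an explicit averaging scheme converges locally on fine meshes with any factor above $\tanh(\pi q/4)$. This value is sharp as the bound on the contrast grows. Even for contrast close to one, halving the error can take exponentially many steps in $q$.

**Key Words:** Lagged diffusivity, Anderson acceleration, semi-iterative methods, lower bounds.

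**AMS Classification:** 65H10, 65N06, 65N22

## 1 Introduction

We consider the quasilinear system

$$A(\mathbf u)\mathbf u+\mathbf G(\mathbf u)-\mathbf s=\mathbf 0 \tag{1}$$

obtained by applying a five-point scheme to $-\operatorname{div}(\sigma(x,y,u)\nabla u)+g(x,y,u)=s$ on the unit square $R$, with $u=0$ on $\partial R$. The lagged diffusivity iteration is $\mathbf u^{(\nu+1)}=T(\mathbf u^{(\nu)})$, where $T(\mathbf w)$ is the solution $\mathbf u$ of $A(\mathbf w)\mathbf u+\mathbf G(\mathbf u)=\mathbf s$.

Galligani [6], building on Meyer [11], proved convergence when

$$q=\frac{\Lambda\beta}{\sqrt{2c\,\sigma_{\min}}}<1 \tag{2}$$

(condition (26) of [6]). Here $\Lambda$ is the Lipschitz constant of $\sigma$ in $u$, $c$ is the monotonicity constant of $g$, and $\beta$ bounds the difference quotients of the solution and of the iterates. With exact inner solves, the proof gives the factor $q$ per step for the discrete $l_2$ error. Extensions to convective and time dependent problems are in [12], [13].

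One expects to do better by combining iterates, as in damping or Anderson acceleration ([1], [4], [17]). For instance, if $\sigma_u\nabla u$ is divergence free at the solution, the linearized continuous iteration is skew-adjoint in the energy inner product. The method of [18] then has the factor $q/(1+\sqrt{1+q^2})<1$ for every $q$.

We determine what such mixing can guarantee in general. Let $K$ be a bound for the contrast $\sigma_{\max}/\sigma_{\min}$, which does not appear in (2).

- If $K$ is unrestricted, the optimal factor is exactly $\min(q,1)$. Neither the factor nor the range $q<1$ can be improved (Theorem 1).
- For $1<K<\infty$, the optimal local factor lies between $\tanh(\pi q/24)$ and $\tanh(\pi q/4)$. It tends to the latter as $K\to\infty$ (Theorems 2 and 3).

The lower bounds hold for exact inner solves and for weights that obey a fixed, arbitrarily large bound. The examples are smooth, depend on the number of steps considered, and work on all fine meshes.

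Lower bounds for general contractions are known [15], as are matrices on which windowed Anderson acceleration reproduces the plain iteration [10]. In those results the operator can be chosen freely. Here it must come from a scalar elliptic equation in the plane, and we know of no earlier bound of this kind for (1).

The passage from spectra to convergence factors by conformal mapping is classical ([3], [14]). The use of thin, highly conducting sets to impose constraints comes from homogenization (see, e.g., [2]).

## 2 Statement of the problem

Let $h=1/(N+1)$ and $(x_i,y_j)=(ih,jh)$. Grid functions vanish on $\partial R$, and $\nabla_h$ is the pair of backward difference quotients. We identify an array indexed by $i,j=1,\dots,N+1$ with the step function taking its values on the cells $(x_{i-1},x_i]\times(y_{j-1},y_j]$. The discrete $l_2$ norm is then the $L^2$ norm, written $\|\cdot\|$. For a vector $b\in\mathbb R^2$, let $|b|_\infty=\max(|b_1|,|b_2|)$.

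The scheme of [6] is given by $\mathbf G(\mathbf u)_{ij}=g(x_i,y_j,u_{ij})$ and

$$\langle A(\mathbf w)\mathbf u,\mathbf v\rangle=h^2\sum_{i,j=1}^{N+1}\sigma(x_i,y_j,w_{ij})\,\nabla_hu_{ij}\cdot\nabla_hv_{ij}.$$

A *problem* is a family of systems (1), one for each $h$, satisfying the following **Conditions**.

- (i) The functions $\sigma,\sigma_u,g,g_u$ are continuous on $\bar R\times\mathbb R$.
- (ii) $0<\sigma_{\min}\le\sigma\le\sigma_{\max}$, $|\sigma_u|\le\Lambda$ and $g_u\ge c>0$.
- (iii) The entries of $\mathbf s$ are bounded uniformly in $h$, and (1) has a solution $\mathbf u^*$ with $|\nabla_h\mathbf u^*|_\infty\le\beta$.
- (iv) As $h\to0$, $(\mathbf u^*,\nabla_h\mathbf u^*)$ converges in $L^2$ to a pair $(u^*,\nabla u^*)$.

For $q>0$ and $1<K\le\infty$, the class $\mathcal P(q,K)$ consists of the problems with $\Lambda\beta/\sqrt{2c\sigma_{\min}}\le q$ and $\sigma_{\max}/\sigma_{\min}\le K$.

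**Definition 1.** A *mixed sequence* is a sequence of the form

$$\mathbf u^{(\nu)}=\alpha_{\nu0}\mathbf u^{(0)}+\sum_{j=1}^{\nu}\alpha_{\nu j}T(\mathbf u^{(j-1)}),\qquad \sum_{j=0}^\nu\alpha_{\nu j}=1. \tag{3}$$

The real weights may be chosen in any way, even with knowledge of $\mathbf u^*$. Affine combinations that also use earlier iterates reduce to (3). Thus damping, multistep schemes and Anderson acceleration of any depth are included.

**Definition 2.** A number $r\in(0,1]$ is a *barrier* for a class if, for all $m\in\mathbb N$ and $\varepsilon>0$, there are a problem in the class and a nonzero $\varphi\in C_c^\infty(R)$ with the following property. For every $W$ there are $h_0,\delta_0>0$ such that

$$\|\mathbf u^{(\nu)}-\mathbf u^*\|\ge(1-\varepsilon)\,r^\nu\,\|\mathbf u^{(0)}-\mathbf u^*\|,\qquad \nu=0,\dots,m, \tag{4}$$

for every mixed sequence with $h<h_0$, $u^{(0)}_{ij}=u^*_{ij}+\delta\varphi(x_i,y_j)$, $0<\delta<\delta_0$, and $|\alpha_{\nu j}|\le W$ for $\nu\le m$.

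The mapping $T$ is well defined by strong monotonicity. Write $T(\mathbf u^*+\mathbf e)=\mathbf u^*+\mathbf e'$. Subtracting (1) gives, for every grid function $\mathbf v$,

$$\int_R(a_h\nabla_h\mathbf e'+b_h\mathbf e)\cdot\nabla_h\mathbf v+d_h\mathbf e'\mathbf v=0, \tag{5}$$

where, at the mesh points,

$$a_h=\sigma(\cdot,\mathbf u^*+\mathbf e),\quad b_h=\int_0^1\sigma_u(\cdot,\mathbf u^*+t\mathbf e)\,dt\;\nabla_h\mathbf u^*,\quad d_h=\int_0^1g_u(\cdot,\mathbf u^*+t\mathbf e')\,dt.$$

The next statement is the estimate of [6], arranged so that only $\nabla_h\mathbf u^*$ has to be bounded.

**Proposition 1.** In $\mathcal P(q,\infty)$ we have $\|\mathbf e'\|\le q\|\mathbf e\|$ for all $h$ and $\mathbf e$.

**Proof.** With $\mathbf v=\mathbf e'$, equation (5) gives

$$\sigma_{\min}\|\nabla_h\mathbf e'\|^2+c\|\mathbf e'\|^2\le\sqrt2\Lambda\beta\|\mathbf e\|\,\|\nabla_h\mathbf e'\|\le\sigma_{\min}\|\nabla_h\mathbf e'\|^2+cq^2\|\mathbf e\|^2.\qquad\sharp$$

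For bounded real coefficients $a,b,d$, with $a$ and $d$ bounded below by positive constants, put

$$L=-\operatorname{div}(a\nabla\,\cdot\,)+d,\qquad Me=L^{-1}\operatorname{div}(be),$$

where $L^{-1}$ takes values in $H^1_0$. The operator $M$ is compact on $L^2$. The *linearization* of a problem is the operator $M$ with $a=\sigma(\cdot,u^*)$, $b=\sigma_u(\cdot,u^*)\nabla u^*$ and $d=g_u(\cdot,u^*)$.

**Lemma 1.** Let $h\to0$ along a sequence. Suppose that $a_h,b_h,d_h$ are uniformly bounded, that $a_h,d_h$ have a common positive lower bound, and that they converge in measure to $a,b,d$. Then (5) implies $\|\mathbf e'-M\mathbf e\|=o(\|\mathbf e\|)$.

In particular, for every problem and every $\eta>0$ there are $h_1,\delta_1>0$ such that its linearization satisfies

$$\|T(\mathbf u^*+\mathbf e)-\mathbf u^*-M\mathbf e\|\le\eta\|\mathbf e\|\qquad\text{if } h<h_1,\ \|\mathbf e\|<\delta_1. \tag{6}$$

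**Proof.** Equation (5) is linear in $(\mathbf e,\mathbf e')$, so we may assume $\|\mathbf e\|=1$. Then $\|\nabla_h\mathbf e'\|$ is bounded. By the discrete Rellich theorem [5], every subsequence has a further subsequence along which $\mathbf e\rightharpoonup f$, $\mathbf e'\to f'\in H_0^1$ and $\nabla_h\mathbf e'\rightharpoonup\nabla f'$ in $L^2$. Testing (5) with samples of functions in $C_c^\infty(R)$ gives $f'=Mf$. Compactness gives $M\mathbf e\to Mf$, and the first assertion follows.

For a fixed problem, the discrete maximum principle bounds the entries of $T(\mathbf w)$ by $\max|\mathbf s-\mathbf G(\mathbf 0)|/c$. Hence $d_h$ is uniformly bounded. If $h\to0$ and $\|\mathbf e\|\to0$, the coefficients converge in measure by (i), (iv) and Proposition 1. This proves (6). $\sharp$

Dilating the square by the factor $\sqrt{c/\sigma_{\min}}$ and dividing the equation by $c$ brings the linearization of a problem in $\mathcal P(q,K)$ to the *normalized form*

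$$1\le a\le K,\qquad d\ge1,\qquad |b|_\infty\le\sqrt2\,q. \tag{7}$$

Under (7), the computation of Proposition 1 gives $\|M\|\le q$.

## 3 Approximate eigenvalues of the mapping M

In this section functions may be complex valued, while coefficients are real. We write $\|\cdot\|_{-1}$ for the norm dual to $(\|\nabla\psi\|^2+\|\psi\|^2)^{1/2}$ on $H^1(\mathbb R^2)$.

**Definition 3.** For $1\le K\le\infty$, a number $\lambda\in\mathbb C$ belongs to $S(q,K)$ if, for every $\eta>0$, there are bounded measurable $a,b$ on $\mathbb R^2$ satisfying (7) with $d=1$, and $\phi\in H^1(\mathbb R^2)$, such that

$$\|\lambda L\phi-\operatorname{div}(b\phi)\|_{-1}<\eta\|\phi\|. \tag{8}$$

Scaling $b$ shows that $S(q,K)=qS(1,K)$ and that this set is stable under multiplication by $[-1,1]$. It is also stable under conjugation. It is closed, because it contains $0$ and (8) implies $|\lambda|\,\|L\phi\|_{-1}\le(2q+\eta)\|\phi\|$.

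Our main construction uses nested, very elongated, highly conducting curves whose lengths grow exponentially. Fix $k,\ell>0$ and set

$$V(X,Y)=|Y|+k^{-1}\log^+|X|,\qquad D=\{V<\ell\}.$$

For $t>0$ the level set $\Gamma_t=\{V=t\}$ is a closed curve made of two graphs over $|X|\le e^{kt}$. Hence

$$\int F(V)\,dX\,dY=4\int_0^\infty F(t)e^{kt}\,dt.$$

For $n\ge2$ let $I_n$ be the union of $(\ell,\infty)$ and the intervals $(j\ell/n,\ j\ell/n+\ell/n^2)$, $j=1,\dots,n$. Let $a_n=n^8$ where $V\in I_n$, and $a_n=1$ elsewhere. For $e\in L^2(D)$, let $M_ne$ be the restriction to $D$ of the solution $\phi\in H^1(\mathbb R^2)$ of

$$\int a_n(n^{-4}\phi_X\psi_X+\phi_Y\psi_Y)+\phi\psi=-2\int_D\operatorname{sgn}(Y)\,e\,\psi_Y,\qquad\psi\in H^1(\mathbb R^2). \tag{9}$$

Let $\mathcal H=\{\Psi(V):\Psi\in H^1(0,\ell),\ \Psi(\ell)=0\}$, and let $M_\infty e$ be the solution $\phi\in\mathcal H$ of

$$\int_D\phi_Y\psi_Y+\phi\psi=-2\int_D\operatorname{sgn}(Y)\,e\,\psi_Y,\qquad\psi\in\mathcal H. \tag{10}$$

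**Lemma 2.** $M_n\to M_\infty$ in the operator norm of $L^2(D)$.

**Proof.** Since $M_\infty$ is compact, it suffices to show that $e_n\rightharpoonup e$ implies $M_ne_n\to M_\infty e$. Let $\phi_n$ solve (9) with datum $e_n$. The energy estimate gives

$$\|\phi_n\|+\|\partial_Y\phi_n\|+n^{-2}\|\partial_X\phi_n\|\le C,\qquad\int_{V\in I_n}|\nabla\phi_n|^2\le Cn^{-4}.$$

By the coarea formula, the $j$-th short interval contains a level $t_j$ such that $\phi_n$ is absolutely continuous on $\Gamma_{t_j}$ and $\int_{\Gamma_{t_j}}|\nabla\phi_n|^2\le Cn^{-2}$. The oscillation of $\phi_n$ on this curve is at most $C/n$.

Put $t_0=0$. Every point of the ring $t_{j-1}<V\le t_j$ is joined to $\Gamma_{t_j}$, inside the ring, by a segment parallel to the $Y$ axis of length at most $2\ell/n$. Integrating $\partial_Y\phi_n$ along these segments gives a step function $\Phi_n$ with

$$\|\phi_n-\Phi_n(V)\|_{L^2(D)}\le C/n.$$

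On $(-1,1)\times(0,\ell)$ we have $V=Y$. The mean of $\phi_n$ over $X\in(-1,1)$ is bounded in $H^1(0,\ell)$ and is within $C/n$ of $\Phi_n$ in $L^2(0,\ell)$. Thus, along a subsequence, $\phi_n\to\Phi(V)$ in $L^2(D)$ with $\Phi\in H^1(0,\ell)$.

Any weak limit of $\phi_n$ in $L^2(\mathbb R^2)$ is constant outside $D$, hence zero there. Its $Y$ derivative is in $L^2(\mathbb R^2)$, so $\Phi(\ell)=0$.

Given $\Psi(V)\in\mathcal H$, put $\Psi_n(t)=-\int_{(t,\ell)\setminus I_n}\Psi'$ for $t<\ell$, and $\Psi_n(t)=0$ otherwise. Then $\Psi_n(V)$ converges in $H^1$ to $\Psi(V)$ extended by zero, and its gradient vanishes where $a_n\ne1$. We use it as test function in (9). The term with the $X$ derivatives is $O(n^{-2})$, and the limit is (10). Hence every subsequential limit is $M_\infty e$. $\sharp$

Let $\Sigma_q$ be the union of the two discs $|\lambda\mp iq/2|\le q/2$, that is,

$$\Sigma_q=\{0\}\cup\{\lambda\neq0:\ |\operatorname{Im}(1/\lambda)|\ge1/q\}.$$

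**Lemma 3.**

- (a) $S(q,\infty)$ contains the disc $|\lambda|\le q$.
- (b) The closure of $\bigcup_{K<\infty}S(q,K)$ contains $\Sigma_q$.
- (c) $S(q,1)$ contains $\Sigma_{q/6}$.

**Proof.** In (a) and (b) we may take $q=1$. Regard $(n^2X,Y)$ as Cartesian coordinates, with the $Y$ axis along the diagonal $x=y$. Then (9) reads $L\phi=\operatorname{div}(be)$, with the scalar coefficient $a_n$, with $b=\operatorname{sgn}(Y)(\sqrt2,\sqrt2)$ on $D$, and with $b=0$ elsewhere. The change of variables multiplies all $L^2$ norms by the same factor.

Suppose $\|M_ne-\lambda e\|\le\eta\|e\|$, with $e\ne0$ and $\eta<|\lambda|/2$. Then

$$\|\lambda L\phi-\operatorname{div}(b\phi)\|_{-1}=\|\operatorname{div}(b(\lambda e-\phi))\|_{-1}\le\frac{4\eta}{|\lambda|}\|\phi\|. \tag{11}$$

For $e=E(V)$, the equation $zM_\infty e=e$ is the boundary value problem

$$-e^{-kt}\big(e^{kt}(E'+2zE)\big)'+E=0,\qquad E'(0)+2zE(0)=0,\quad E(\ell)=0. \tag{12}$$

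The function $e^{\mu t}$ solves the differential equation when $(\mu+k)(\mu+2z)=1$.

(a) Let $|z|=1$ with $\operatorname{Re}z>0$, and take $k=2\operatorname{Re}z$. Then $\mu=-z$ is a root. Put $E=e^{-zt}\chi(t/\ell)$, with a fixed nonzero $\chi\in C_c^\infty(0,1)$.

Since $|e^{-zt}|^2e^{kt}=1$, the residual of $E$ in (12) has relative size $O(1/\ell)$ in $L^2(e^{kt}dt)$. By the energy estimate for (10), $\|zM_\infty e-e\|\le C\|e\|/\ell$. Choosing first $\ell$ and then $n$ large, Lemma 2 and (11) give $1/z\in S(1,\infty)$. Closedness and multiplication by $[-1,1]$ give the whole disc.

(b) Let $k>0$ be arbitrary and put $\zeta=i\sqrt{1+\vartheta^2/\ell^2}$. The function

$$E(t)=e^{-(k+\zeta)t}\sin\big(\vartheta(1-t/\ell)\big)$$

solves (12) with $z=k/2+\zeta$, provided that $\zeta\sin\vartheta=(\vartheta/\ell)\cos\vartheta$. By Hurwitz's theorem this equation has a root $\vartheta$ tending to $\pi$ as $\ell\to\infty$. So $M_\infty$ has an eigenvalue tending to $1/(k/2+i)$.

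By Lemma 2, each nonzero eigenvalue of the compact operator $M_\infty$ is a limit of eigenvalues of the $M_n$. By (11) with $\eta=0$, these belong to $S(1,n^8)$. The symmetries of the sets $S(1,K)$ complete the proof of (b).

(c) Let $t>0$ and put

$$z=t+4i,\qquad\gamma=\sqrt{t^2+12}+2i,\qquad\xi=\big(t^2+7-t\sqrt{t^2+12}\big)^{1/2}.$$

We have $\xi\ge1$, since $t\sqrt{t^2+12}\le t^2+6$. With $\tau=\tanh(ty)$, define

$$a=1,\qquad b=\Big(\frac{2(2\tau^2-1)}{\xi},\ \tau\Big),\qquad\phi=e^{i\xi x}(\cosh ty)^{-\gamma/t}.$$

Then $|b|_\infty\le2$. From $(z-\gamma)(t+\gamma)=4iz$ we obtain

$$\partial_y(\phi_y+zb_2\phi)=\big(t(z-\gamma)-4iz\tau^2\big)\phi,$$

$$\partial_x(\phi_x+zb_1\phi)=\big(-\xi^2+4iz\tau^2-2iz\big)\phi.$$

The sum of the right-hand sides is $\phi$, so $L\phi=z\operatorname{div}(b\phi)$.

The function $\phi$ decays exponentially in $|y|$. Multiplying it by $\chi(x/\ell)$ gives a function in $H^1$ whose residual has relative $L^2$ norm $O(1/\ell)$. Hence $1/(t+4i)\in S(\sqrt2,1)$, and therefore $\Sigma_{1/4}\subset S(\sqrt2,1)$. Since $4\sqrt2<6$, scaling gives (c). $\sharp$

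For bounded contrast, nothing outside $\Sigma_q$ can be reached. The first step of the next proof is a variant of Kato's inequality [9].

**Lemma 4.** Let $K<\infty$ and let $Z$ be a compact subset of the strip $|\operatorname{Im}z|<1/q$. If (7) holds on a square of any size, then $I-zM$ is invertible for $z\in Z$, and

$$\|(I-zM)^{-1}\|\le C(q,K,Z).$$

**Proof.** All constants below depend only on $q,K,Z$. The transpose of $M$ is $M^Tv=-b\cdot\nabla L^{-1}v$. By the Fredholm alternative it suffices to prove $\|v\|\le C\|f\|$ when $v-zM^Tv=f$.

Put $\phi=L^{-1}v$, so that $L\phi+zb\cdot\nabla\phi=f$. The energy estimate gives $\|\nabla\phi\|\le C(\|\phi\|+\|f\|)$. As $v=f-zb\cdot\nabla\phi$, we need only prove $\|\phi\|\le C\|f\|$.

The function $\phi$ is bounded, because $L\phi\in L^2$ in dimension two. Extend $\phi,f,b$ by zero and $a$ by one, and let $P=|\phi|^2$. Test the equation with $2\psi\bar\phi$, where $0\le\psi\in C_c^\infty(\mathbb R^2)$, and take real parts. Since $|b|\le2q$, the term containing $\operatorname{Im}z$ is controlled by

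$$4q|\operatorname{Im}z|\,|\phi|\,|\nabla\phi|\le2a|\nabla\phi|^2+2q^2(\operatorname{Im}z)^2P.$$

With $\kappa=2\min_Z\big(1-q^2(\operatorname{Im}z)^2\big)>0$ we obtain, weakly in the whole plane,

$$\mathcal LP:=-\operatorname{div}(a\nabla P)+(\operatorname{Re}z)\,b\cdot\nabla P+\kappa P\le2|f|\sqrt P.$$

Let $B_j$ be the disc of radius $j$ about a point $p\in\mathbb Z^2$, and let $F_p=\|f\|_{L^2(B_4)}$. Let $w_1,w_2\in H_0^1(B_4)$ solve $\mathcal Lw_1=\kappa$ and $\mathcal Lw_2=2|f|$. The maximum principle, the global supremum estimate and the weak Harnack inequality [7, Theorems 8.1, 8.16, 8.18] give

$$0\le w_1\le1,\qquad w_2\le CF_p,\qquad\int_{B_2}w_1\le C\inf_{B_1}w_1.$$

Testing the equation of $w_1$ with a fixed cutoff function and using Caccioppoli's inequality, we find

$$\kappa\le C\|w_1\|_{H^1(B_{3/2})}\le C\Big(\int_{B_2}w_1\Big)^{1/2}.$$

Thus $w_1\ge2\epsilon$ on $B_1$, with $\epsilon=\epsilon(q,K,Z)>0$.

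With $P_0=\sup_{B_4}P$, comparison gives $P\le P_0(1-w_1)+\sqrt{P_0}\,w_2$ in $B_4$. By Young's inequality, the bounded family $m_p=\sup_{B_1}P$ therefore satisfies

$$m_p\le(1-\epsilon)\max_{|p'-p|\le5}m_{p'}+CF_p^2.$$

Iterating gives $m_p\le C\sum_{j\ge0}(1-\epsilon)^j\max_{|p'-p|\le5j}F_{p'}^2$. Summing over $p$,

$$\|\phi\|^2\le\sum_pm_p\le C\sum_{j\ge0}(1-\epsilon)^j(1+j)^2\,\|f\|^2.\qquad\sharp$$

## 4 Lower bounds for mixed lagged diffusivity iterations

Let $\Sigma\ne\{0\}$ be a compact set, star-shaped about $0$, with $1\notin\Sigma$. Let $\Phi$ map $\hat{\mathbb C}\setminus\Sigma$ conformally onto the unit disc, with $\Phi(\infty)=0$, and put $r(\Sigma)=|\Phi(1)|$. The maps $q/\lambda$ and $\tanh(\pi q/(4\lambda))$ show that

$$r(\{|\lambda|\le q\})=q\quad(q<1),\qquad r(\Sigma_q)=\tanh\frac{\pi q}4\quad(q>0). \tag{13}$$

**Lemma 5.** If $\Sigma\subset S(q,K)$, then $r=r(\Sigma)$ is a barrier for $\mathcal P(q,K')$ whenever $K'>K$ or $K'=K=\infty$. The problems can be taken with $\sigma,u^*\in C^\infty$ and $g=cu$.

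**Proof.** Fix $m$ and $\varepsilon$.

*Step 1: the nodes.* Let $\mu$ be the harmonic measure of $\hat{\mathbb C}\setminus\Sigma$ at the point $1$. If $p$ is a polynomial of degree at most $\nu$, then $p\Phi^\nu$ is bounded and holomorphic in this domain. By subharmonicity,

$$r^{2\nu}|p(1)|^2\le\int|p|^2d\mu=:\|p\|_\mu^2. \tag{14}$$

The measure $\mu$ has no atoms, so $\|\cdot\|_\mu$ is a norm on polynomials. Apply Carathéodory's theorem on convex hulls to the moments $\lambda^j\bar\lambda^l$, $j,l\le m$. It gives finitely many $\lambda_j\in\Sigma$ and weights $\mu_j>0$ such that $\|p\|_\mu^2=\sum\mu_j|p(\lambda_j)|^2$ whenever $\deg p\le m$.

*Step 2: the linear operator.* For each $j$ take coefficients and a function $\phi_j$ satisfying (8) with $\lambda=\lambda_j$ and a small $\eta$. By density we may assume $\phi_j\in C_c^\infty$ and $\|\phi_j\|=1$. Place two translates $\phi_j^1,\phi_j^2$ of each $\phi_j$, with their coefficients, on disjoint supports inside a large square $(0,\ell)^2$. Put $a=1$ and $b=0$ elsewhere.

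The finitely many strict inequalities (8) persist under bounded approximation of $a,b$ in measure. So we may assume that $a$ is smooth. We may also assume that

$$b=\theta\nabla U,\qquad\theta,U\in C_c^\infty,\qquad|\theta|\le\sqrt2q,\qquad|\nabla U|_\infty<1. \tag{15}$$

Indeed, first approximate $b$ by a field equal to $\sqrt2q\,v_Q$ on each square $Q$ of a fine partition, where $|v_Q|_\infty<1$. On $Q$ put

$$U=\chi\,n^{-1}H\big(n\,v_Q\cdot(x,y)\big),\qquad\theta=\sqrt2q\,\chi\,H'\big(n\,v_Q\cdot(x,y)\big).$$

Here $\chi\in C_c^\infty(Q)$ takes values in $[0,1]$ and equals $1$ on most of $Q$. The function $H$ is smooth and periodic, with $|H'|\le1$ everywhere and $|H'|=1$ on most of a period. Then $\nabla U=\chi H'v_Q+O(1/n)$ and $\theta\nabla U=\sqrt2q\,\chi^2H'^2v_Q+O(1/n)$, which justifies (15).

Now $\|M\phi_j^l-\lambda_j\phi_j^l\|\le\eta$ for $l=1,2$, by (8) and the energy estimate. Define

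$$\varphi=\sum_j\sqrt{\mu_j}\,\big(\operatorname{Re}\phi_j^1+\operatorname{Im}\phi_j^2\big),\qquad\|\varphi\|=1.$$

The operator $M$ is real and $\|M\|\le q$. Hence, for real $p$ of degree at most $m$,

$$p(M)\varphi=\sum_j\sqrt{\mu_j}\,\Big(\operatorname{Re}\big(p(\lambda_j)\phi_j^1\big)+\operatorname{Im}\big(p(\lambda_j)\phi_j^2\big)\Big)+O(\eta\|p\|_\mu),$$

with a constant independent of $\eta$ and $p$. The supports are disjoint, so the sum has norm exactly $\|p\|_\mu$. For small $\eta$, (14) gives

$$\|p(M)\varphi\|\ge(1-\varepsilon/2)\,r^\nu\qquad\text{if }\deg p\le\nu\le m,\ p(1)=1. \tag{16}$$

*Step 3: the nonlinear problem.* Transfer $a,\theta,U,\varphi$ to the unit square by dilation, renormalize $\varphi$, and set

$$u^*=U,\qquad g=\ell^2u,\qquad\sigma(\cdot,u)=a+\tau\theta\sin\frac{u-u^*}{\tau}.$$

As in the experiments of [6], let $\mathbf u^*$ consist of the samples of $u^*$, and define $\mathbf s$ by (1). This vector differs by $O(h)$ from the samples of a smooth function.

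By (15) there is $\beta'<1$ with $\max|\nabla u^*|_\infty<\ell\beta'$. For small $\tau>0$, Conditions (i)–(iv) hold with

$$\Lambda=\sqrt2q,\qquad\beta=\ell\beta',\qquad c=\ell^2,\qquad\sigma_{\min}=1-\sqrt2q\tau.$$

The quotient in (2) equals $q\beta'/\sqrt{\sigma_{\min}}$. So the problem lies in $\mathcal P(q,K')$ when $\tau$ is small enough. Its linearization is $M$.

*Step 4: the mixed sequence.* Let $\mathbf e_\nu=\mathbf u^{(\nu)}-\mathbf u^*$. Define $p_0=1$ and

$$p_\nu(\lambda)=\alpha_{\nu0}+\lambda\sum_{j=1}^\nu\alpha_{\nu j}p_{j-1}(\lambda).$$

Then $\deg p_\nu\le\nu$ and $p_\nu(1)=1$. For $\nu\le m$, the coefficients of $p_\nu$ are bounded in terms of $m$ and $W$, and Proposition 1 gives $\|\mathbf e_\nu\|\le C(m,W,q)\|\mathbf e_0\|$.

Since $\mathbf e_0/\delta\to\varphi$ as $h\to0$, induction with (3) and (6) gives

$$\mathbf e_\nu/\delta=p_\nu(M)\varphi+o(1)\qquad\text{as }h,\delta\to0,$$

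uniformly in the weights. Now (4) follows from (16). $\sharp$

**Theorem 1.** For every $q>0$, the number $\min(q,1)$ is the largest barrier for $\mathcal P(q,\infty)$.

**Proof.** For $q<1$, Lemmas 3(a) and 5, with (13), show that $q$ is a barrier. No larger number is one, by Proposition 1 applied to the plain iteration.

For $q\ge1$, the class contains $\mathcal P(q',\infty)$ for every $q'<1$. Given $m$ and $\varepsilon$, take $q'^m\ge1-\varepsilon/2$ and apply the first case with $\varepsilon/2$. $\sharp$

**Theorem 2.** Let $q>0$.

- (a) For every $K>1$, the number $\tanh(\pi q/24)$ is a barrier for $\mathcal P(q,K)$.
- (b) Every $r\in(0,\tanh(\pi q/4))$ is a barrier for $\mathcal P(q,K)$, for some finite $K$ depending only on $q$ and $r$.

**Proof.** Part (a) follows from Lemmas 3(c) and 5, with (13).

For (b), Lemma 3(b) gives a sequence $\lambda_1,\lambda_2,\dots$ in the interior of $\Sigma_q$, dense in $\Sigma_q$, each term of which belongs to some $S(q,K)$ with $K<\infty$. The star $\Sigma^{(n)}=\bigcup_{j\le n}[0,\lambda_j]$ is then contained in $S(q,K_n)$ for a finite $K_n$.

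The domains $\hat{\mathbb C}\setminus\Sigma^{(n)}$ decrease, and the interior of their intersection is $\hat{\mathbb C}\setminus\Sigma_q$. By Carathéodory's kernel theorem [16, §1.4], their normalized conformal maps converge locally uniformly to the map of this domain. Hence $r(\Sigma^{(n)})\to\tanh(\pi q/4)$, and Lemma 5 applies. $\sharp$

**Remark 1.** The convergence theorem of [6] assumes a bound on the difference quotients of the iterates too. In Step 3, $\mathbf u^*$ satisfies the bound $\beta$ strictly. On each mesh, all vectors computed in the first $m$ steps therefore satisfy it when $\delta$ is small enough. So this extra assumption does not remove the barriers.

**Remark 2.** Inequality (4) can also be obtained with $\mathbf u^{(0)}=\mathbf 0$, on all fine meshes, if the problem may depend on $W$.

Keep $a,b,\varphi,\beta,\tau$, on the unit square. The construction of (15) gives pairs $\theta_j,U_j$ with $\theta_j\nabla U_j\to b$ in measure, $|U_j|\le j^{-2}$ and $\sup_j\max|\nabla U_j|_\infty<\beta$. Use $\theta_j$ and $u^*=U_j-\varphi/j$ in Step 3. For large $j$ the problem is in the class, and the error of the null vector is $(\varphi+o(1))/j$. If $j\to\infty$ and $h$ is small enough in terms of $j$, the coefficients in (5) converge in measure to those of $M$. Step 4 then applies, with the first assertion of Lemma 1 in place of (6).

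## 5 An averaged iteration for bounded contrast

We use the Euler method, in the sense of [14], associated with $\Sigma_q$. Write

$$\frac{w}{\operatorname{artanh}w}=1-\sum_{k\ge1}c_kw^{2k}=1-\frac{w^2}3-\frac{4w^4}{45}-\cdots,\qquad|w|<1.$$

Kaluza's theorem [8] states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the first. The sequence $1/(2k+1)$ is log-convex, so $c_k\ge0$. Letting $w\to1$ gives $\sum c_k=1$.

Put $\rho=\tanh(\pi q/4)$, $\omega_0=4\rho/(\pi q)$ and $\omega_k=c_k\rho^{2k}$. These weights are nonnegative and their sum is one. Define

$$\mathbf u^{(\nu+1)}=\omega_0T(\mathbf u^{(\nu)})+\sum_{k\ge1}\omega_k\mathbf u^{(\nu+1-2k)},\qquad\mathbf u^{(j)}=\mathbf u^{(0)}\ \text{ for }j<0. \tag{17}$$

This is a mixed sequence with weights in $[0,1]$.

**Theorem 3.** Let $q>0$, $K<\infty$ and $\rho<r<1$. There is $C=C(q,K,r)$ with the following property. For every problem in $\mathcal P(q,K)$ there are $h_0,\delta_0>0$ such that, if $h<h_0$ and $\|\mathbf u^{(0)}-\mathbf u^*\|<\delta_0$, the sequence (17) satisfies

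$$\|\mathbf u^{(\nu)}-\mathbf u^*\|\le Cr^\nu\|\mathbf u^{(0)}-\mathbf u^*\|,\qquad\nu\ge0.$$

In particular, no number above $\tanh(\pi q/4)$ is a barrier for $\mathcal P(q,K)$.

**Proof.** The errors satisfy

$$\mathbf e_\nu=\omega_0M\mathbf e_{\nu-1}+\sum_{1\le k\le\nu/2}\omega_k\mathbf e_{\nu-2k}+f_\nu,\qquad\nu\ge1,$$

where

$$f_\nu=\Big(\sum_{k>\nu/2}\omega_k\Big)\mathbf e_0+\omega_0\big(T(\mathbf u^{(\nu-1)})-\mathbf u^*-M\mathbf e_{\nu-1}\big).$$

Put $f_0=\mathbf e_0$. In terms of formal power series, the recurrence reads

$$\frac{\rho t}{\operatorname{artanh}\rho t}\,\big(I-z(t)M\big)\sum_{\nu\ge0}\mathbf e_\nu t^\nu=\sum_{\nu\ge0}f_\nu t^\nu,\qquad z(t)=\frac4{\pi q}\operatorname{artanh}\rho t.$$

For $|t|<1/\rho$ we have $|\operatorname{Im}z(t)|<1/q$. By Lemma 4, the operator on the left has a holomorphic inverse $\sum Q_jt^j$ in this disc. Let $r_1=(\rho+r)/2$. Cauchy's estimate gives $\|Q_j\|\le C_1r_1^j$, with $C_1=C_1(q,K,r)\ge1$. Moreover $\mathbf e_\nu=\sum_{j\le\nu}Q_{\nu-j}f_j$.

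Set $C=2C_1/(1-r_1/r)$. Apply (6) with $\eta=r/C$, and take $h_0=h_1$ and $\delta_0=\delta_1/C$. Suppose that the asserted bound holds for all indices below $\nu$. Then, for $j\le\nu$,

$$\|f_j\|\le(\rho^j+\eta Cr^{j-1})\|\mathbf e_0\|\le2r^j\|\mathbf e_0\|.$$

Hence $\|\mathbf e_\nu\|\le2C_1\sum_{j\le\nu}r_1^{\nu-j}r^j\|\mathbf e_0\|\le Cr^\nu\|\mathbf e_0\|$. $\sharp$

## 6 Comparison of the factors

Let $r^*(q,K)$ be the supremum of the barriers for $\mathcal P(q,K)$. Theorems 1–3 give

$$\lim_{K\to\infty}r^*(q,K)=\tanh\frac{\pi q}4<\min(q,1)=r^*(q,\infty).$$

| $q$ | divergence free case [18] | $\lim_{K\to\infty}r^*(q,K)$ | $r^*(q,\infty)$ |
|---|---|---|---|
| 0.5 | 0.2361 | 0.3737 | 0.5 |
| 1 | 0.4142 | 0.6558 | 1 |
| 2 | 0.6180 | 0.9172 | 1 |
| 5 | 0.8198 | 0.9992 | 1 |

Table 1: Factors per lagged step, evaluated from the formulae.

We close with the consequences and the limits of these results.

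- If only $q$ is known and $q<1$, the plain iteration of [6] is optimal among mixed sequences with bounded weights. If $q\ge1$, no number of steps guarantees a reduction of the error by a fixed fraction.
- A bound on the contrast removes the threshold $q=1$ for local convergence, at an exponential cost. Since $-\log\tanh t\le2/(e^{2t}-1)$, Theorem 2(a) gives problems of contrast arbitrarily close to one on which halving the error takes at least $(e^{\pi q/12}-1)/3$ steps.
- Inequality (16) needs no bound on the coefficients of $p$. It therefore applies to every Krylov method, including full GMRES, for the linearized equation $(I-M)e=\varphi$.
- The ratio $c/\sigma_{\min}$ in the examples depends on the number of steps, and in Theorem 1 so does the contrast. Methods that change the inner equation, such as Newton's method or pseudo-time stepping, are not covered.
- We have not determined $r^*(q,K)$ for a given finite $K$.
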